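# Minimax Error Exponents for Classifying Gaussian Sets under Arbitrary Separable Dependence

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the classification of a set of $m$ normal observations in $\mathbb R^p$ whose dependence is separable and nonsingular, but otherwise arbitrary, unknown and different for every set. For $m\ge p$ and any two class covariance matrices, we show that the minimax error exponent is
$$H=\frac12\sum_{i<j}\log\frac{\sinh\{(x_i-x_j)/2\}}{(x_i-x_j)/2},$$
up to a relative error $O(p^{-1/2}+H^{-1/2})$. Here $e^{x_i}$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. For bounded differences of rank $o(p)$ we also find the exponent for smaller sets. When $m\to\infty$ and $m=o(p)$, it is the Bayes exponent of independent centered observations. Under bounded spectra, sets of size at least of order $p$, and a signal proportional to the rank, a plug-in classifier attains the minimax exponent when the number of training sets grows, however slowly. For sparse differences and any set size, a convex program attains the order of the exponent. Its training size is of optimal order when the sparsity is at most $p^{1-\gamma}$.

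*Key words and phrases:* Error exponent, Harish-Chandra function, matrix normal distribution, quadratic discriminant analysis, set classification.

## 1. Introduction

In set classification, one label is assigned to a whole collection of observations, such as the nuclei in a tissue sample or the frames of a video (Ning and Karypis, 2009; Jung and Qiao, 2014). Ren, Jung and Qiao (2022) developed its theory for normal classes. They showed that the Bayes risk decays exponentially in the set size when the observations are independent, and that the covariance of the set is needed for this decay. Their CLIPS classifier estimates the Bayes rule when its coefficients are sparse.

Observations taken from one object are rarely independent. The supplement of Ren et al. (2022) allows a linear process within each set. It regards the full Bayes rule as out of reach, and compares CLIPS with a quadratic rule that ignores the dependence. The resulting rates worsen under long memory. This leaves open how small the error can be when the dependence is unknown.

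We answer this question for separable dependence, where $\operatorname{Cov}(X_i,X_j)=\Phi_{ij}\Sigma_y$ in class $y$. The positive definite matrix $\Phi$ is arbitrary and may change from set to set. Our main result, Theorem 1, is a closed form for the minimax error exponent when $m\ge p$. It is non-asymptotic and places no condition on $\Sigma_1$ or $\Sigma_2$. Theorem 2 gives the exponent for smaller sets and low-rank differences. For such differences, unknown dependence costs nothing in the exponent when $m=o(p)$, and the benefit of a larger set stops at $m=p$.

We then learn the classifier from $N$ labelled sets per class, assuming bounded spectra. Theorem 3 attains the exact exponent as $N\to\infty$, for sets of size at least of order $p$ and a signal proportional to the rank. Theorems 4 and 5 treat sparse differences at every set size, up to constants.

Several ingredients are known. Work on the matrix normal model usually estimates $\Phi$ under structural assumptions (Zhou, 2014). Representing a set by its span is common in computer vision (Hamm and Lee, 2008). The corresponding distributions were studied by Tyler (1987), Chikuse (1990) and Ciobotaru and Mazza (2018). Our removal of $\Phi$ is a classical Hunt–Stein argument (Bondar and Milnes, 1981), and we treat it as a preliminary step. For independent data, sparse quadratic discriminant analysis is studied by Cai and Zhang (2021), and the trade-off between training and test sizes by Gerber and Polyanskiy (2022).

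The main work lies in evaluating the minimax risk. It is governed by the spherical functions of $GL_p(\mathbb R)$, whose classical estimates have constants depending on $p$ (Anker, 1987; Narayanan, Pasquale and Pusti, 2012). We start from their integral representations over interlacing arrays (Guhr and Kohler, 2002; Borodin and Gorin, 2015; Sun, 2014). The key step, Lemma 2, shows that the nonlinear part of the log-ratio of the multiplicative and additive integrands is constant up to a relative error $4/p$. For low-rank integrals we use the Gaussian tilting of Guionnet and Maïda (2005). Related asymptotics appear in Mergny and Potters (2020) and Husson and Ko (2022).

Section 2 gives the model and the minimax risk. Section 3 describes the classifiers, and Section 4 their properties. Proofs are in Sections S1 and S2.

## 2. Set Classification under Unknown Dependence

A set $\mathcal X=(X_1,\dots,X_m)$ has a label $\mathcal Y\in\{1,2\}$, and the two labels are equally likely. Given $\mathcal Y=y$, the observations are jointly normal in $\mathbb R^p$ with
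$$\mathbb EX_i=\mu,\qquad \operatorname{Cov}(X_i,X_j)=\Phi_{ij}\Sigma_y. \tag{2.1}$$
Here $m,p\ge2$, and $\Phi,\Sigma_1,\Sigma_2$ are positive definite. The nuisance parameter $\theta=(\mu,\Phi)$ belongs to the set. No stationarity, decay or conditioning is assumed of $\Phi$. The linear process of Ren et al. (2022) is included when its coefficient matrices are scalar multiples of $\Sigma_y^{1/2}$. Non-separable processes are not covered.

For a possibly randomized rule $\phi$, define
$$R(\phi)=\sup_\theta\frac12\sum_{y=1}^2\operatorname{pr}_{y,\theta}\{\phi(\mathcal X)\ne y\},\qquad R^*=\inf_\phi R(\phi).$$
The infimum is over rules that know $\Sigma_1$ and $\Sigma_2$.

Write $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$, and let $e^{x_1},\dots,e^{x_p}$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The number of nonzero $x_i$ is $k=\operatorname{rank}\nabla$. For a matrix $A$, we write $|A|$ for its determinant, and $\|A\|$, $\|A\|_F$, $\|A\|_1$, $\|A\|_\infty$ for its spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. Also, $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

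### 2.1 The minimax set classifier

Let $D$ have columns $X_{j+1}-X_1$ for $j=1,\dots,m-1$. By a Cholesky factorization, $D=\Sigma_y^{1/2}ZT$. Here $Z$ has independent standard normal entries, and $T$ is upper triangular with positive diagonal.

Put $r=\min(m-1,p)$. Applying Gram–Schmidt to the first $r$ columns of $D$ gives the *frame* $U=(u_1,\dots,u_r)$. It does not depend on $T$, so it is distributed as the frame of $r$ independent $N(0,\Sigma_y)$ vectors.

We compute its density for a covariance matrix $\Sigma$. Write $U_j=(u_1,\dots,u_j)$, and let $S_q$ be the compression of $\Sigma$ to the orthogonal complement of $U_{p-q}$, with $|S_0|=1$. Given $U_{p-q}$, the next column $u$ is the direction of an $N(0,S_q)$ vector. Its density with respect to the uniform law is
$$|S_q|^{-1/2}(u^TS_q^{-1}u)^{-q/2}=|S_q|^{(q-1)/2}|S_{q-1}|^{-q/2}. \tag{2.2}$$
Since $|S_{p-j}|=|\Sigma|\,|U_j^T\Sigma^{-1}U_j|$, the frame has density
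$$f_\Sigma(U)=|\Sigma|^{-r/2}\prod_{j=1}^r|U_j^T\Sigma^{-1}U_j|^{-\omega_j},$$
where $\omega_j=1$ for $j<r$ and $\omega_r=(p-r+1)/2$. Write $f_y=f_{\Sigma_y}$, and define $\phi^*=2-\mathbb 1\{g>0\}$ with
$$g=\log\frac{f_1}{f_2}=\frac r2\log\frac{|\Sigma_2|}{|\Sigma_1|}+\sum_{j=1}^r\omega_j\log\frac{|U_j^T\Sigma_2^{-1}U_j|}{|U_j^T\Sigma_1^{-1}U_j|}. \tag{2.3}$$

**Proposition 1.** *The rule $\phi^*$ is minimax, its error probabilities do not depend on $\theta$, and $2R^*=\int\min(f_1,f_2)$.*

Model (2.1) gives up the information in the mean and in the overall scale. To measure this loss, consider the submodel in which $\mu=\mu_y$ is a known class mean and $\Phi$ is a correlation matrix. Every observation is then $N(\mu_y,\Sigma_y)$. Let $R_0$ be the minimax risk in this submodel, and $R_1$ the Bayes risk for a single observation.

**Proposition 2.** $2R_1R^*\le R_0\le\min(R_1,R^*)$.

Thus the mean and the scale add at most the exponent of one observation, whatever the set size.

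### 2.2 Minimax risk

Define
$$h(t)=\log\frac{\sinh(t/2)}{t/2},\quad h(0)=0,\qquad H=\frac12\sum_{i<j}h(x_i-x_j).$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $m\ge p\ge2$ and all positive definite $\Sigma_1,\Sigma_2$,*
$$\Big(1-\frac4p\Big)H\ \le\ -\log(2R^*)\ \le\ H+C\Big(\sqrt H+\frac H{\sqrt p}\Big).$$

For comparison, $m$ independent centered observations have Bhattacharyya exponent $(m/2)\sum_i\log\cosh(x_i/2)$. When all $x_i$ are small and sum to zero, $H$ is close to this exponent with $m=p/3$.

**Remark 1.** For $m\ge p$, the integral $\int\sqrt{f_1f_2}$ is Harish-Chandra's function $\Xi$ of $GL_p(\mathbb R)$, evaluated at $\Sigma_1^{-1/2}\Sigma_2^{1/2}$. Lemma 2 gives $e^{-H}\le\Xi\le e^{-(1-4/p)H}$ on the whole group.

For smaller sets, let $d(\alpha,b)=\alpha\log(\alpha/b)+(1-\alpha)\log\{(1-\alpha)/(1-b)\}$, and define
$$\Psi_\alpha(\tau,x)=\min_{0<b<1}\Big\{d(\alpha,b)+h(x)-(1-\alpha)h\big((1-b)x\big)-\alpha h\big((2\tau-1)bx\big)-\big(\tau-\tfrac12\big)(b-\alpha)x\Big\},$$
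$$\chi(\tau,x)=\tau x+\log(1-\tau+\tau e^{-x}).$$

**Theorem 2.** *Suppose that $m,p\to\infty$, $\limsup m/p<1$, $1\le k=o(p)$, and $\max_i|x_i|\le\kappa$ for a constant $\kappa$. Then*
$$-\log R^*=\frac p2\max_{0\le\tau\le1}\sum_{i=1}^p\Psi_{r/p}(\tau,x_i)+o(rk).$$
*If moreover $m=o(p)$, then*
$$-\log R^*=\frac r2\max_{0\le\tau\le1}\sum_{i=1}^p\chi(\tau,x_i)+o(rk).$$

The last leading term is the Chernoff information of $r$ independent observations from $N(0,\Sigma_1)$ or $N(0,\Sigma_2)$. It is the exponent available to a rule that knows $\Phi$.

**Remark 2.** A quadratic rule can be much worse. Take zero means, $\Sigma_1=I$ and $\Sigma_2=I+e_1e_1^T$. Let $\Phi$ be the correlation matrix of a linear process with coefficients proportional to $(1+t)^{-\nu}$, where $1/2<\nu<1$. The oracle for CLIPS thresholds $m^{-1}\sum_jX_{j1}^2$.

If the threshold is at least 3, Markov's inequality gives an error of at least $1/3$ in Class 2. Otherwise the error in Class 1 is at least $\operatorname{pr}(\bar X_1^2>3)\ge c\exp(-Cm^{2\nu-1})$, where $\bar X_1=m^{-1}\sum_jX_{j1}$ has variance of order $m^{1-2\nu}$. For $m=o(p)$, Theorem 2 gives $\phi^*$ an error of at most $e^{-cm}$.

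## 3. Methodologies

Suppose now that $\Sigma_1,\Sigma_2$ are unknown. We observe $N$ independent sets from each class, each with its own $\theta$. For $j\le r$, summarize a set by
$$G^{(j)}=(p/j)\,U_jU_j^T.$$
This matrix takes the place of the sample covariance, and its law is free of $\theta$.

### 3.1 A plug-in approach

Let $n=\min(N,p)$ and $r_1=\lceil p/\sqrt n\rceil$. Let $\hat G_y$ be the average of $G^{(r_1)}$ over $n$ sets of class $y$. Take the spectral decomposition
$$\hat G_1^{-1/2}\hat G_2\hat G_1^{-1/2}=\sum_ie^{\hat x_i}v_iv_i^T.$$
Subtract the median from the $\hat x_i$, and set to zero the differences of absolute value at most $\lambda_1$. Call the results $\tilde x_i$, and put
$$\hat\Sigma_1=\hat G_1,\qquad \hat\Sigma_2=\hat G_1^{1/2}\Big(\sum_ie^{\tilde x_i}v_iv_i^T\Big)\hat G_1^{1/2}.$$
The classifier $\hat\phi$ uses these estimates in (2.3).

### 3.2 A direct approach for sparse differences

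Let $r_2=\min(m-1,\lfloor c_0p\rfloor)$ for a small constant $c_0$. Let $\bar G_y$ be the average of $G^{(r_2)}$ over the $N$ sets of class $y$. Solve the concave program
$$\tilde W=\operatorname*{argmax}_{W=W^T,\ \|W\|\le1}\Big\{\langle W,\bar G_1-\bar G_2\rangle-\lambda_2\|W\|_1-\tfrac12\|W\|_F^2\Big\}. \tag{3.1}$$
If $G^\dagger$ is the matrix $G^{(r_2)}$ of the new set, the classifier is
$$\tilde\phi=2-\mathbb 1\big\{\langle\tilde W,\,G^\dagger-(\bar G_1+\bar G_2)/2\rangle>0\big\}.$$

## 4. Theoretical Properties

The risks $R(\hat\phi)$ and $R(\tilde\phi)$ are conditional on the training data, and are always at least $R^*$. Constants in this section may depend on the constant in the following condition.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$, where $C_e\ge2$.

**Theorem 3.** *Suppose that Condition 1 holds. There are constants $C_1,C$ such that the following is true for $\lambda_1=C_1n^{-1/4}$. If $n\ge C$ and $r_1\le m-1$, then with probability at least $1-8pe^{-\sqrt p}$,*
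$$R(\hat\phi)\le R^*\exp(Cpk\,n^{-1/4}).$$
*In particular, suppose that $N,p\to\infty$, $m\ge cp$ and $\sum_i(x_i-\bar x)^2\ge ck>0$ for a constant $c>0$. Then $\log R(\hat\phi)/\log R^*\to1$ in probability.*

The rank may be anything up to $p$, and the classifier does not know it. No rate of growth is required of $N$.

**Theorem 4.** *Suppose that Condition 1 holds, and take $c_0=C_e^{-8}/8$. Suppose that $\nabla\ne0$ has at most $s\le c_0p$ nonzero entries. For every $L>0$ there are constants $C_2,C,c>0$ such that the following is true for $\lambda_2=C_2\sqrt{\log p/(Nr_2)}$. If*
$$Nr\|\nabla\|_F^2\ge Cs\log p, \tag{4.1}$$
*then $R(\tilde\phi)\le\exp(-cr\|\nabla\|_F^2)$ with probability at least $1-p^{-L}$.*

This exponent has the optimal order. The frame is a function of $r$ independent observations, whose Bayes risk is at least $\frac14\exp(-Cr\|\nabla\|_F^2)$ by the Bhattacharyya bound. The theorem allows $N=1$ and needs no bound on the $\ell_1$ norms of the precision matrices. The next result shows that (4.1) cannot be weakened in order.

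**Theorem 5.** *Let $0<\gamma<1$, $4\le s\le p^{1-\gamma}$ and $0<\varepsilon^2\le s/16$. Suppose that $Nr\varepsilon^2\le\gamma s\log p/32$. Consider all pairs satisfying Condition 1 for which $\nabla$ has at most $s$ nonzero entries and $\|\nabla\|_F\ge\varepsilon$. For every classifier, the supremum of the unconditional error over these pairs and all nuisance parameters is at least $1/2-2p^{-\gamma/2}$. This holds even if all means are zero and every $\Phi$ is a correlation matrix.*

## S1. Proofs of Main Results

### Proof of Propositions 1 and 2

**Lemma 1.** *Fix $\eta>0$ and a finite family of pairs $(\mu',\Sigma)$. There are priors and Markov kernels, the same for all members of the family, with the following properties.*

*(i) Under a prior on $\theta$, the law of a set with class covariance $\Sigma$ is within $\eta$ in total variation of the image of $f_\Sigma$ under a kernel.*

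*(ii) Under a prior on correlation matrices $\Phi$, with $\mu=\mu'$, that law is within $\eta$ of the image of $N(\mu',\Sigma)\times f_\Sigma$ under a kernel.*

*Proof of the propositions.* The rule $\phi^*$ is the Bayes rule for the frame, so $2R(\phi^*)=\int\min(f_1,f_2)$. A kernel cannot reduce the Bayes risk. Lemma 1(i) therefore gives $R(\phi)\ge R(\phi^*)-\eta$ for every $\phi$ and $\eta$. This proves Proposition 1.

In the same way, Lemma 1(ii) shows that $R_0$ is at least the Bayes risk of one observation together with an independent frame. The inequality $\min(aa',bb')\ge\min(a,b)\min(a',b')$ gives $2R_0\ge(2R_1)(2R^*)$. For the upper bound, use either $X_1$ alone or $\phi^*$. ∎

### Proof of Theorem 1

Let $M=O^T\operatorname{diag}(x)O$, where $O$ is a uniformly distributed orthogonal matrix. Put $\rho_l=l-(p+1)/2$. Let $c_l=\rho_l$ for $l>p-r$, and $c_l=-r/2$ otherwise. Define
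$$\ell=\sum_{l=1}^pc_lM_{ll},\qquad L_\tau=\sum_{l=1}^p\big(\tau c_l-\rho_l/2\big)M_{ll}.$$

**Lemma 2.** *For all $m,p,\Sigma_1,\Sigma_2$ and every continuous $\varphi\ge0$,*
$$e^{-H}\,\mathbb E\{e^{L_0}\varphi(\ell)\}\le\int\varphi(-g)f_1\le e^{-(1-4/p)H}\,\mathbb E\{e^{L_0}\varphi(\ell)\}.$$

*Proof of the theorem.* Taking $\varphi(t)=\min(1,e^t)$ gives
$$e^{-H}I\le2R^*\le e^{-(1-4/p)H}I,\qquad I=\mathbb Ee^{\min(L_0,L_1)}. \tag{S1.1}$$
When $m\ge p$, we have $c_l=\rho_l$ for all $l$, so $I=\mathbb Ee^{-|\ell|/2}\le1$. This proves the first inequality of the theorem.

By Jensen's inequality, $-\log I\le(\mathbb E\ell^2)^{1/2}/2$. The $M_{ll}$ are exchangeable, have a constant sum, and have variance $2\sum_i(x_i-\bar x)^2/\{p(p+2)\}$. Since $\sum\rho_l=0$ and $\sum\rho_l^2=p(p^2-1)/12$,
$$\mathbb E\ell^2=\frac{p(p+1)}{6(p+2)}\sum_i(x_i-\bar x)^2\le\frac16\sum_{i<j}(x_i-x_j)^2.$$

The function $h$ is even. It is convex because $h''(t)=t^{-2}-\{2\sinh(t/2)\}^{-2}\ge0$. The expansion $h(t)=\sum_{j\ge1}\log\{1+t^2/(2\pi j)^2\}$ gives $h(2t)\le4h(t)$. Its behavior at zero and infinity gives $t^2\le C\{h(t)+h(t)^2\}$.

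Let $w=x_{\max}-x_{\min}$. Each of the other $p-2$ indices satisfies
$$h(x_i-x_{\min})+h(x_{\max}-x_i)\ge2h(w/2)\ge h(w)/2.$$
Hence $2H\ge ph(w)/2$, and every $h(x_i-x_j)$ is at most $4H/p$. It follows that $\mathbb E\ell^2\le C(H+H^2/p)$, which completes the proof. ∎

### Proof of Theorem 2

For $0\le\tau\le1$, let $\psi_r(\tau)=-\log\int f_1^{1-\tau}f_2^\tau$, computed for frames with $r$ columns. The frame of a sequence of vectors is a function of the frames of its consecutive blocks. Data processing therefore gives, for $r\le r'\le p$,
$$-\log(2R^*)\ge\psi_r(\tau)\ge\psi_{r'}(\tau)/\lceil r'/r\rceil. \tag{S1.2}$$

*Proof.* By passing to subsequences, we may assume that $\alpha=r/p$ converges. Steps 1 and 2 treat a positive limit, and constants may depend on that limit and on $\kappa$. Let $x_1,\dots,x_k$ be the nonzero $x_i$. Then $H=(p/2)\sum_{i\le k}h(x_i)+O(k^2)$.

*Step 1: a variational formula.* We have $L_\tau=(p/2)\sum_{l\le p,\,i\le k}t_{li}V_{li}^2$, where $V$ is a uniform $p\times k$ frame and $t_{li}=x_i(2\tau c_l-\rho_l)/p$ is bounded. Regard $L_\tau$ and $\ell=L_1-L_0$ as functions on all $p\times k$ matrices. Put
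$$J_i(\tau)=\max\Big\{\frac1p\sum_l(t_{li}\sigma_l+\log\sigma_l):\ \sigma_l>0,\ \frac1p\sum_l\sigma_l=1\Big\},\qquad \Lambda(\tau)=\frac p2\sum_{i\le k}J_i(\tau).$$
The maximizer is $\sigma_{li}=1/(\zeta_i-t_{li})$ for a multiplier $\zeta_i$, and $J_i=\zeta_i-1+p^{-1}\sum_l\log\sigma_{li}$.

We claim that the $\zeta_i$ and $\sigma_{li}$ are uniformly bounded. The gap $\Delta=\zeta_i-\max_lt_{li}$ is at most 1, because the $\sigma_{li}$ average to 1. For fixed $i$, the $t_{li}$ form two arithmetic progressions. Their steps are at most $\kappa/p$ and their lengths at least $\beta p$, for a constant $\beta>0$. The progression containing the maximum gives $1\ge\kappa^{-1}\log(1+\kappa\beta/\Delta)$. So $\Delta$ is bounded below, which proves the claim.

Let $B$ be a $p\times k$ matrix with independent centered normal entries. Their variances are $1/p$ under a law $P$, and $\sigma_{li}/p$ under a law $Q$. Under $P$, the frame $V=B(B^TB)^{-1/2}$ is uniform and independent of $B^TB$. Direct computation gives
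$$\log\frac{dQ}{dP}=L_\tau(B)-\Lambda(\tau)-\frac p2\sum_i(\zeta_i-1)\{(B^TB)_{ii}-1\}.$$
By Chebyshev's inequality, the event $\mathcal A=\{\|B^TB-I_k\|_F\le Ck/\sqrt p\}$ has probability at least $3/4$ under both laws. Also, $\|B-V\|_F\le\|B^TB-I_k\|_F$ and $\|V\|_F=\sqrt k$. Put $\eta=k\sqrt{kp}=o(pk)$. On $\mathcal A$ we obtain
$$\log\frac{dQ}{dP}=L_\tau(V)-\Lambda(\tau)+O(\eta),\qquad \ell(V)=\ell(B)+O(\eta). \tag{S1.3}$$
Since $V$ is independent of $\mathcal A$ under $P$, it follows uniformly in $\tau$ that
$$I\le\mathbb Ee^{L_\tau}\le e^{\Lambda(\tau)+O(\eta)}. \tag{S1.4}$$

For the reverse bound, let $\tau$ minimize $\Lambda$ on $[0,1]$. Then $\tau\Lambda'(\tau)\le0\le(1-\tau)\Lambda'(\tau)$. The envelope theorem gives $\Lambda'(\tau)=\mathbb E_Q\ell(B)$, and $\operatorname{Var}_Q\ell(B)=O(pk)$. So, with $Q$-probability at least $1/2$, both $\mathcal A$ and $\ell(V)=\Lambda'(\tau)+O(\eta)$ hold. On this event,
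$$\min(L_0,L_1)=L_\tau-\max\{\tau\ell,-(1-\tau)\ell\}\ge L_\tau-O(\eta).$$
Changing measure by (S1.3) gives $I\ge e^{\Lambda(\tau)-O(\eta)}$. With (S1.1), we conclude that
$$-\log R^*=\frac p2\max_\tau\sum_{i\le k}\{h(x_i)-J_i(\tau)\}+o(pk). \tag{S1.5}$$

*Step 2: evaluation.* The functional $J[t]=\sup\{\int_0^1(t\sigma+\log\sigma):\int_0^1\sigma=1\}$ is 1-Lipschitz in the supremum norm. Hence $J_i=J[t]+O(1/p)$, where $x=x_i$ and
$$t(u)=\begin{cases}x(1/2-u-\tau\alpha),&u\le1-\alpha,\\ x(2\tau-1)(u-1/2),&u>1-\alpha.\end{cases}$$

First consider $t(u)=w(u-1/2)$ on all of $[0,1]$. The multiplier is $\zeta=(w/2)\coth(w/2)$. The envelope theorem gives $w\,dJ/dw=\zeta-1=wh'(w)$, so $J=h(w)$.

Next suppose that $t$ is affine on an interval of length $\beta$, with mean $\bar t$ and range $w$, and that $\sigma$ has mass $b$ there. By rescaling, the best contribution of that interval is
$$b\bar t+\beta\log(b/\beta)+\beta h(wb/\beta).$$
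Give mass $1-b$ to the first piece of $t$ and mass $b$ to the second. The two linear terms sum to $(\tau-\frac12)(b-\alpha)x$. Optimizing over $b$ gives $h(x)-J[t]=\Psi_\alpha(\tau,x)$. Since $\Psi_\alpha(\tau,0)=0$, (S1.5) is the first assertion. By Lemma 2 and (S1.4), we also have
$$\psi_r(\tau)\ge\frac p2\sum_i\Psi_\alpha(\tau,x_i)-o(pk),\quad\text{uniformly in }\tau. \tag{S1.6}$$

*Step 3: the case $\alpha\to0$.* The expression minimized in $\Psi_\alpha$ is convex in $b$, because $t\mapsto\log t+h(wt)$ is concave. Substitute $b=\alpha v$ and divide by $\alpha$. The result converges locally uniformly to
$$v\big\{(x/2)\coth(x/2)-(\tau-\tfrac12)x\big\}-1-\log v+h(x)+(\tau-\tfrac12)x.$$
This function of $v$ has a unique interior minimum, with value $\chi(\tau,x)$. By convexity, $\Psi_\alpha/\alpha\to\chi$ uniformly over $\tau\in[0,1]$ and $|x|\le\kappa$. It therefore suffices to prove the second assertion.

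Fix a small $\epsilon>0$ and take $r'=r\lceil\epsilon p/r\rceil$. Apply (S1.2), and then (S1.6) at $r'$. Letting $\epsilon\to0$ after taking the limit gives
$$-\log R^*\ge\frac r2\max_\tau\sum_i\chi(\tau,x_i)-o(rk).$$

Conversely, $R^*$ is at least the Bayes risk for $r$ independent centered observations. Under their optimally tilted law, the log-likelihood ratio has mean zero and variance $O(rk)$. Jensen's inequality bounds their error exponent by the Chernoff information plus $O(\sqrt{rk})$. ∎

### Proof of Theorem 3

*Proof.* Put $\delta=n^{-1/4}$. For the $i$th training set of class $y$, we have $U_{r_1}U_{r_1}^T=Y_i(Y_i^TY_i)^{-1}Y_i^T$, where $Y_i$ has $r_1$ independent $N(0,\Sigma_y)$ columns. Bernstein's inequality and a net argument (Vershynin, 2018, Chapter 4) give
$$\Big\|\frac{Y_i^TY_i}{\operatorname{tr}\Sigma_y}-I\Big\|\le C\sqrt{\frac{r_1}p},\qquad \Big\|\frac1{nr_1}\sum_iY_iY_i^T-\Sigma_y\Big\|\le C\sqrt{\frac p{nr_1}}.$$
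The failure probabilities are at most $2e^{-r_1}$ and $2e^{-p}$ respectively. Both bounds are $O(\delta)$. Since $r_1\ge\sqrt p$ and $n\le p$, all of them hold with the stated probability. In that case $\hat G_y$ lies between $(1\pm C\delta)\,p\Sigma_y/\operatorname{tr}\Sigma_y$ in the semidefinite order.

The function $g$ is unchanged when either covariance matrix is rescaled. Rescale so that $\operatorname{tr}\Sigma_1=p$ and the median of the $x_i$ is zero. The spectra remain bounded above and below. The new $\nabla$ has rank $k$ if $k<p/2$, and rank at most $p\le2k$ otherwise.

By the min–max principle, the ordered and median-centered $\hat x_i$ are within $C\delta$ of the ordered $x_i$. For large $C_1$, the matrix $\hat\nabla=\hat\Sigma_2^{-1}-\hat\Sigma_1^{-1}$ therefore has rank at most $2k$. Moreover, $\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|\le C\delta$ for $y=1,2$.

For any $V$ with orthonormal columns,
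$$\log\frac{|V^T\Sigma_2^{-1}V|}{|V^T\Sigma_1^{-1}V|}=\int_0^1\operatorname{tr}\big[V^T\nabla V\{V^T(\Sigma_1^{-1}+t\nabla)V\}^{-1}\big]\,dt.$$
The nuclear norms of $\nabla$ and $\hat\nabla-\nabla$ are $O(k)$ and $O(k\delta)$. Plugging in the estimates thus changes this quantity by $O(k\delta)$, uniformly in $V$. Every term of (2.3) has this form up to sign, the first with $V=I$. The weights sum to at most $2p$. Hence $\sup_U|\hat g-g|\le Cpk\delta$.

It follows that, at every $U$, the density of the class rejected by $\hat\phi$ is at most $e^{Cpk\delta}\min(f_1,f_2)$. Integrating proves the first assertion.

For the second, Lemma 2 gives $\psi_p(1/2)\ge(1-4/p)H$. Under Condition 1, $H\ge c'p\sum_i(x_i-\bar x)^2$. So (S1.2) gives $-\log R^*\ge c''pk$, while $\delta\to0$. ∎

### Proof of Theorem 4

Write $G=G^{(r_2)}$, and let $F_y$ be its mean in class $y$. Put $\varepsilon=\|\nabla\|_F$ and $c_1=C_e^{-3}/2$. The next two lemmas hold under the assumptions of the theorem.

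**Lemma 3.** $\langle\nabla,F_1-F_2\rangle\ge c_1\varepsilon^2$.

**Lemma 4.** *In class $y$, for symmetric $W$ and $|t|\,\|W\|\le c$,*
$$\log\mathbb E\exp\{tr_2\langle W,G-F_y\rangle\}\le Ct^2r_2\|W\|_F^2.$$

*Proof of the theorem.* If $C$ in (4.1) is large relative to $C_2$, then $\lambda_2\sqrt s\le c_1\varepsilon/6$. Since $\varepsilon\le C_e\sqrt s$, also $\lambda_2\le1$. Apply Lemma 4 to each entry and take a union bound. For large $C_2$, this gives $\|\bar G_y-F_y\|_\infty\le\lambda_2/4$ for both classes, with probability at least $1-p^{-L}$. Condition on this event.

The matrix $W=c_1\nabla/2$ is feasible in (3.1). By Lemma 3 and $\|\nabla\|_1\le\sqrt s\,\varepsilon$, its objective value is at least
$$\frac{c_1}2\Big(c_1\varepsilon^2-\frac32\lambda_2\sqrt s\,\varepsilon-\frac{c_1\varepsilon^2}4\Big)\ge\frac{c_1^2\varepsilon^2}4.$$
Therefore
$$\Big\langle\tilde W,F_1-\frac{\bar G_1+\bar G_2}2\Big\rangle\ge\frac12\langle\tilde W,\bar G_1-\bar G_2\rangle-\frac{\lambda_2}4\|\tilde W\|_1\ge\frac{c_1^2\varepsilon^2}8+\frac{\|\tilde W\|_F^2}4.$$
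Apply Lemma 4 to the new set. Since $\|\tilde W\|\le1$, for $0<t\le c$ the error in Class 1 is at most
$$\exp\big[-tr_2\{c_1^2\varepsilon^2/8+\|\tilde W\|_F^2/4\}+Ct^2r_2\|\tilde W\|_F^2\big].$$
A small constant $t$ gives $\exp(-c'r_2\varepsilon^2)$. Class 2 is symmetric, and $r_2\ge c_0r/2$. ∎

### Proof of Theorem 5

*Proof.* Put $j=\lfloor s/4\rfloor\ge s/8$ and $a^2=\varepsilon^2/(2j)\le1/4$. Take two disjoint groups of $q=\lfloor p/2\rfloor$ coordinates, and choose uniformly a matching with $j$ edges between them. Let $A$ be its adjacency matrix. The pair $\Sigma_1=I$, $\Sigma_2=I+aA$ satisfies the hypotheses.

By Lemma 1(ii) with $\eta\to0$, it suffices to prove the bound when each set is replaced by $r+1$ independent centered vectors. Under either test label, at most $n'=(N+1)(r+1)\le4Nr$ vectors have covariance $\Sigma_2$. Compare the mixture over matchings with the law in which every vector is $N(0,I)$. For an independent copy $A'$, the chi-squared divergence is at most
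$$\mathbb E\,|I-a^2AA'|^{-n'/2}-1.$$

The union of the two matchings consists of paths and cycles, where a shared edge counts as a cycle. A cycle of length $2l$ contributes the factor $(1-a^{2l})^2$ to the determinant, and a path contributes 1. If there are $K$ cycles, the expectation is thus at most $\mathbb Eb^K$, where
$$b=(1-a^2)^{-n'}\le\exp(32Nr\varepsilon^2/s)\le p^\gamma.$$

Reveal the edges of the second matching one at a time. An edge closes a cycle only if it joins the two ends of an existing path that contains an edge of the first matching. There are at most $j$ such paths, and at least $(q-j)^2\ge p^2/64$ available edges. Hence
$$\mathbb Eb^K\le(1+64bj/p^2)^j\le\exp(4p^{-\gamma}).$$

We may assume $4p^{-\gamma}\le1$, since otherwise the claim is empty. Both divergences are then at most $8p^{-\gamma}$. The laws under the two test labels are therefore within $\sqrt8\,p^{-\gamma/2}$ in total variation, which proves the bound. ∎

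## S2. Proofs of Supporting Lemmas

### Proof of Lemma 1

*Proof.* The group $\mathcal T$ of upper triangular $(m-1)\times(m-1)$ matrices with positive diagonal is solvable, and hence amenable. We use Reiter's property (Greenleaf, 1969): for every compact $\mathcal K\subset\mathcal T$ and $\epsilon>0$, there is a random $T\in\mathcal T$ such that $BT$ and $T$ are within $\epsilon$ in total variation for all $B\in\mathcal K$.

A QR factorization gives $\Sigma^{1/2}Z=U[I_r,0]B$ with $B\in\mathcal T$. When $m-1>p$, the last rows of $B$ are taken from the identity. Choose $\mathcal K$ with $\operatorname{pr}(B\notin\mathcal K)\le\epsilon$ for each $\Sigma$ in the family, and take $T$ independent of $Z$. Then $(U,BT)$ is within $2\epsilon$ of $(U,T)$. So $\Sigma^{1/2}ZT$ is within $2\epsilon$ of $U[I_r,0]T$, which is generated from $U$ without knowing $\Sigma$.

For (i), set $X_1=\mu+\Sigma^{1/2}z_0$ and $D=\Sigma^{1/2}ZT$, with an independent standard normal $z_0$. Given $T$, this is of the form (2.1). Give $\mu$ the prior $N(0,vI)$. As $v\to\infty$, the total variation between the law of $X_1$ and $N(0,vI)$ tends to zero.

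For (ii), we may take $T$ compactly supported, with columns $t_j$. For small $a>0$, set $X_1=\mu'+\Sigma^{1/2}z_0$ and
$$X_{j+1}=\mu'+\Sigma^{1/2}\big\{(1-a^2\|t_j\|^2)^{1/2}z_0+aZt_j\big\}.$$
Given $T$, this corresponds to a nonsingular correlation matrix. As $a\to0$, the normal pair $(X_1,D/a)$ converges in total variation to the independent pair $(X_1,\Sigma^{1/2}ZT)$. Dominated convergence over $T$ completes the proof. ∎

### Proof of Lemma 2

*Proof.* In (2.3), $U_j$ may be replaced by any basis of its span. The law of $g$ is thus unchanged by a common linear transformation of the classes. So assume $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(e^{x_i})$. By continuity, assume that the $x_i$ are distinct.

*Step 1: a change of measure.* Under $f_1$, extend the frame to a uniform orthogonal matrix. Let $S_q$ be the compressions of $\Sigma_2$ defined in Section 2.1. Let $z^q\in\mathbb R^q$ be the logarithms of the eigenvalues of $S_q$, with sum $s_q$. Put $\ell_q=\{(q-1)s_q-qs_{q-1}\}/2$, with $s_0=0$. By (2.2), $-g=\sum_{q>p-r}\ell_q$.

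We use the Dixon–Anderson formula (see Forrester and Rains, 2005). Suppose that a real symmetric $q\times q$ matrix has distinct eigenvalues $a_i$. The ordered eigenvalues $b_j$ of its compression to a uniform hyperplane then have density
$$\frac{\Gamma(q/2)}{\pi^{q/2}}\prod_{i<j}|b_i-b_j|\prod_{i,j}|a_i-b_j|^{-1/2} \tag{S2.1}$$
on the region where they interlace the $a_i$.

Consider two laws for an interlacing array $(z^p,\dots,z^1)$ with $z^p=x$. The first is the law just defined. In the second, $z^q$ is the spectrum of the leading $q\times q$ block of $M$. Both are Markov chains. Formula (S2.1) gives the transitions of $e^{z^q}$ in the first, and of $z^q$ in the second.

Now use $|e^u-e^v|=|u-v|\exp\{(u+v)/2+h(u-v)\}$. Including the Jacobian, the linear terms in the log-ratio of the two transition densities are
$$\frac{q-2}2s_{q-1}-\frac{(q-1)s_q+qs_{q-1}}4+s_{q-1}=-\frac{\ell_q}2.$$
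The density of the first law with respect to the second is therefore $\exp(-\sum_q\ell_q/2-K)$, where
$$K=\sum_{q=2}^p\Big\{\frac12\sum_{i,j}h(z_i^q-z_j^{q-1})-\sum_{i<j}h(z_i^{q-1}-z_j^{q-1})\Big\}.$$
Under the second law, $s_q=\sum_{l\le q}M_{ll}$. This gives $-\sum_q\ell_q/2=L_0$ and $\sum_{q>p-r}\ell_q=\ell$. Hence
$$\int\varphi(-g)f_1=\mathbb E\{e^{L_0-K}\varphi(\ell)\}.$$
It remains to prove that every interlacing array satisfies
$$(1-4/p)H\le K\le H. \tag{S2.2}$$

*Step 2: telescoping.* Let $\nu$ be the nonnegative measure $h''(v-u)\,du\,dv$ on $\{u<v\}$. Since $h(0)=h'(0)=0$, for $a<b$ we have
$$h(b-a)=\nu\{a\le u<v<b\}. \tag{S2.3}$$
Put $A_q(u)=\#\{i:z_i^q\le u\}$ and $B_q(v)=\#\{i:z_i^q>v\}$. By interlacing, the increments $a_q=A_q-A_{q-1}$ and $b_q=B_q-B_{q-1}$ take values in $\{0,1\}$. By (S2.3), the $q$th term of $K$ equals
$$\frac12\int(A_qB_{q-1}+A_{q-1}B_q-2A_{q-1}B_{q-1})\,d\nu=\frac12\int(A_qB_q-A_{q-1}B_{q-1}-a_qb_q)\,d\nu.$$
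We have $A_1B_1=0$ on $\{u<v\}$, and $\frac12\int A_pB_p\,d\nu=H$. Summing over $q$ gives
$$H-K=\frac12\int\sum_{q=2}^pa_q(u)b_q(v)\,d\nu\ \ge0.$$

*Step 3: the remainder.* Because the increments are 0 or 1, $\sum_qa_qb_q\le\min(A_p,B_p)$. Fix $w\in\mathbb R$. Use the bound $A_p$ where $u+v\le2w$, and the bound $B_p$ elsewhere.

A point $x_i<w$ then contributes the region $\{x_i\le u<v,\ u+v\le2w\}$. The reflection $(u,v)\mapsto(2w-v,2w-u)$ preserves $\nu$. So this region has half the measure of $\{x_i\le u<v\le2w-x_i\}$, which by (S2.3) makes it $h(2(x_i-w))/2$. A point $x_i>w$ is treated symmetrically. Therefore
$$H-K\le\frac14\sum_ih\big(2(x_i-w)\big)\le\sum_ih(x_i-w).$$
Averaging over $w=x_1,\dots,x_p$ gives $H-K\le4H/p$. This proves (S2.2). ∎

### Proof of Lemma 3

*Proof.* Write $j=r_2$. For $0\le t\le1$, the matrix $\Sigma(t)=(\Sigma_1^{-1}+t\nabla)^{-1}$ satisfies Condition 1. Put $B=\Sigma(t)\nabla$. Start from $Y(0)$ with $j$ independent $N(0,\Sigma_1)$ columns, and solve $Y'=-BY/2$. The columns of $Y(t)$ are independent $N(0,\Sigma(t))$, because their covariance and $\Sigma(t)$ solve the same linear equation.

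The projection $\Pi$ onto the span of $Y(t)$ satisfies $\Pi'=-\{(I-\Pi)B\Pi+\Pi B^T(I-\Pi)\}/2$. Hence
$$-\frac d{dt}\mathbb E\langle\nabla,\Pi\rangle=\operatorname{tr}\{\nabla\Sigma(t)\nabla\,\mathbb E\Pi\}-\mathbb E\operatorname{tr}(\Pi\nabla\Pi B\Pi). \tag{S2.4}$$
With $\Sigma=\Sigma(t)$, we can write $\Pi=\Sigma^{1/2}V(V^T\Sigma V)^{-1}V^T\Sigma^{1/2}$ for a uniform frame $V$. Thus $\mathbb E\Pi\succeq C_e^{-2}(j/p)I$. The first term in (S2.4) is at least $C_e^{-3}(j/p)\varepsilon^2$.

For a matrix $A$ of rank at most $s$, distinct columns of $V$ satisfy
$$\mathbb E(v_1^TAv_1)^2\le\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{p(p+2)}\le\frac{(s+2)\|A\|_F^2}{p^2},\qquad \mathbb E(v_1^TAv_2)^2\le\frac{\|A\|_F^2}{p(p-1)}.$$
Also, $\|\Pi A\Pi\|_F\le C_e\|V^T\Sigma^{1/2}A\Sigma^{1/2}V\|_F$. It follows that
$$\mathbb E\|\Pi A\Pi\|_F^2\le C_e^4\,\frac jp\cdot\frac{s+j+2}p\,\|A\|_F^2.$$
Apply this to $\nabla$ and $B$, and note that $s+j+2\le4c_0p$. By the Cauchy–Schwarz inequality, the last term in (S2.4) is at most $4c_0C_e^5(j/p)\varepsilon^2=c_1(j/p)\varepsilon^2$ in absolute value. Integrate over $t$ and multiply by $p/j$. ∎

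### Proof of Lemma 4

*Proof.* We have $r_2\langle W,G\rangle=p\langle W,\Pi\rangle$, where $\Pi$ projects onto the span of $r_2$ independent $N(0,\Sigma_y)$ vectors. Fix all of these vectors but one. Up to a constant, $p\langle W,\Pi\rangle$ equals
$$\xi=p\big(w^TWw/\|w\|^2-a\big),\qquad a=\operatorname{tr}(WS)/\operatorname{tr}S.$$
Here $w\sim N(0,S)$ is the residual of the free vector on the others, and $S$ is a compression of $\Sigma_y$ of rank at least $p/2$. Thus $|a|\le\min(\|W\|,C\|W\|_F/\sqrt p)$ and $|\xi|\le2p\|W\|$.

Let $0<u\le2p\|W\|$ and $A=W-(a+u/p)I$. The event $\xi>u$ is the event $w^TAw>0$. We have
$$\mathbb Ew^TAw\le-u/(2C_e),\qquad\|A\|\le4\|W\|,\qquad\|A\|_F^2\le C(\|W\|_F^2+u\|W\|).$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $v$ of $w^TAw$ by $2\exp\{-cv^2/(\|A\|_F^2+v\|A\|)\}$. The other tail is treated in the same way, so for all $u>0$,
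$$\operatorname{pr}(|\xi|>u)\le4\exp\{-cu^2/(\|W\|_F^2+u\|W\|)\}.$$
Integration gives $\mathbb E\xi^{2l}\le l!\,(C\|W\|_F^2)^l+(2l)!\,(C\|W\|)^{2l}$ for $l\ge1$. By symmetrization, for $|t|\,\|W\|\le c$,
$$\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\sum_{l\ge0}\frac{(2t)^{2l}\,\mathbb E\xi^{2l}}{(2l)!}\le\exp(Ct^2\|W\|_F^2).$$
This bound is uniform in the fixed vectors. By Jensen's inequality, it holds conditionally for each of the $r_2$ increments of the Doob martingale of $p\langle W,\Pi\rangle$. Multiplying these bounds proves the lemma. ∎
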